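# Universality of equivariant non-linear maps on homogeneous spaces without distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyholm, Carlsson, Weiler and Persson represent every equivariant operator between feature maps on homogeneous spaces, linear or not, as the integral of a steerable integrand. Their integrand contains a Dirac delta and is interpreted in a distributional framework. We give a proof using only ordinary functions. Equivariance of an operator and steerability of an integrand come from the same linear identity, so one passes between them by integrating or by multiplying with a normalised indicator function. The indicator of the set where one input feature is non-zero also provides invariance under the input stabiliser, which the framework requires and the delta lacks. The only property of Haar measure needed is that non-empty, relatively compact open sets have finite positive volume.

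## 1 Introduction

*Equivariant neural networks* are built from layers that commute with a group of symmetries. For data on homogeneous spaces, the linear layers are described by convolutions with constrained kernels (Kondor & Trivedi, 2018; Cohen et al., 2019). Nyholm et al. (2025), cited below as NCWP, extended this description to non-linear layers such as self-attention; see Nyholm (2026) for a summary.

Their main result has two halves. Integrands satisfying a generalised steerability constraint give equivariant operators (NCWP, Theorem 4.9), and every equivariant operator arises in this way (NCWP, Theorem 4.12). This paper gives a more elementary proof of both. We first explain the idea from two points of view.

### 1.1 Motivation from machine learning

A translation equivariant layer centres its input at a position and then applies a fixed rule. Convolution and attention evaluate this rule by adding up messages from other positions.

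In the framework of NCWP, a message may depend on the whole input. To realise a given rule, they let one position send the entire answer, which on a continuous domain requires a Dirac delta. We instead let every position in a window send an equal share. The window has to respect the symmetry of the input, and any non-zero input feature supplies such a window.

### 1.2 Motivation from mathematics

Let $H',H\le G$ be the input and output stabilisers, with representations $\rho$ and $\sigma$. The operators in question are

$$[\Phi f](g)=\int_G\hat\omega(g^{-1}f,g')\,\mathrm dg',$$

where the integrand is subject to two constraints (NCWP, Section 1.3 and Definition 4.11):

$$\hat\omega(hf,g')=\sigma(h)\,\hat\omega(f,g')\qquad\text{for all }h\in H,\tag{1}$$

$$\hat\omega(f,g'h')=\hat\omega(f,g')\qquad\text{for all }h'\in H'.\tag{2}$$

Given an equivariant operator $\lambda$, NCWP choose

$$\hat\omega(f,g')=\delta(g')\,[\lambda f](e).\tag{3}$$

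The substitution is short, but it has two costs. First, (3) is not a function unless $G$ is discrete, and NCWP devote an appendix to a distributional formulation. Second, (3) violates (2) whenever $\lambda\ne0$ and $H'\neq\{e\}$, because right translation moves the support of $\delta$.

The usual way to enforce a constraint like (2) is to average over $H'$, as NCWP do for linear kernels in their Lemma 3.5. This needs compactness of $H'$, a Haar measure on $H'$, and a check that averaging preserves the operator. Applied to (3), it generally still produces a singular measure. We therefore ask:

> *Can both constraints be met by an ordinary function, with no averaging?*

The algebraic part of the answer, Lemma 3.1, is classical. It is Frobenius reciprocity for sets with a group action. Cohen et al. (2018, Theorem 5.1) state the linear version for equivariant networks, Sannai et al. (2024, Theorem 1) prove the non-linear version with trivial $\sigma$, and García-Castellanos et al. (2026) give a related reduction for invariant functions on product spaces. The idea of multiplying $[\lambda f](e)$ by a unit mass is due to NCWP. Our contribution is the choice of that mass, and the arrangement of the proof around one identity.

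### 1.3 Summary of results

- We prove both halves of the theorem of NCWP, including constraint (2), in Theorem 3.2. One identity replaces their separate calculations for the Mackey condition, equivariance, reduction of arguments and universality.
- The proof uses no distributions, averaging, change of variables or exchange of integrals. The group need not be Lie or unimodular, and the subgroups need not be closed.
- The delta formula (3) and the other universality statements of NCWP follow from the same argument (Section 4.1).
- For features without compact support, we determine exactly when (2) can be imposed (Proposition 4.1). This is not needed for the main theorem.

### 1.4 Outline

Section 2 fixes notation, and Section 3 contains the whole proof. Section 4 treats variants of the statement, and Section 5 concludes.

## 2 Mathematical preliminaries

Throughout, $G$ is a locally compact Hausdorff group with identity $e$, and $H,H'$ are arbitrary subgroups. We fix finite-dimensional real or complex representations $(\sigma,V_\sigma)$ of $H$ and $(\rho,V_\rho)$ of $H'$.

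### 2.1 Induced representations

The group acts on functions on $G$ by $[kf](g)=f(k^{-1}g)$.

**Definition 2.1 (Features).** A *Mackey function* for $\rho$ is a map $f:G\to V_\rho$ such that

$$f(gh')=\rho(h')^{-1}f(g)\qquad\text{for all }g\in G,\ h'\in H'.\tag{4}$$

We let $\mathcal I_\rho$ be any $G$-stable vector space of Mackey functions for $\rho$, and similarly $\mathcal I_\sigma$ for $\sigma$ and $H$. Their elements are called *features*.

NCWP work with smooth, compactly supported features on a Lie group (their Section 2.5).

**Definition 2.2 (Equivariance).** A map $\lambda$ from $\mathcal I_\rho$ to functions on $G$ is *equivariant* if $\lambda(kf)=k(\lambda f)$ for all $k\in G$ and $f\in\mathcal I_\rho$. Neither linearity nor continuity is assumed.

### 2.2 Integration

As in NCWP, the integration variable may range over a second locally compact Hausdorff group $G'$, equipped with a left Haar measure. We write $|U|$ for the measure of $U\subseteq G'$ and $\mathbf 1_U$ for its indicator function.

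**Definition 2.3 (Window).** A *window* is a measurable set $U\subseteq G'$ with $0<|U|<\infty$.

Haar measure is finite on compact sets and positive on non-empty open sets (Folland, 2016, Section 2.2). Hence every non-empty open set with compact closure is a window. In particular, windows exist.

## 3 Equivariant operators as integrals

### 3.1 One identity for operators and integrands

For a map $F:\mathcal I_\rho\times G\to V_\sigma$, consider the identity

$$F(kf,kgh)=\sigma(h)^{-1}F(f,g)\qquad\text{for all }f\in\mathcal I_\rho,\ k,g\in G,\ h\in H.\tag{$*$}$$

It is linear in $F$, and it holds exactly when its two special cases $h=e$ and $k=e$ hold. For $F(f,g)=[\lambda f](g)$, the first case says that $\lambda$ is equivariant. The second says that every $\lambda f$ is a Mackey function for $\sigma$.

**Lemma 3.1.** *A map $F$ satisfies $(*)$ if and only if $F(f,g)=\hat F(g^{-1}f)$ for some $\hat F:\mathcal I_\rho\to V_\sigma$ with $\hat F(hf)=\sigma(h)\hat F(f)$ for all $h\in H$. In that case $\hat F(f)=F(f,e)$.*

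*Proof.* Assume $(*)$ and put $\hat F(f)=F(f,e)$. Taking $k=g^{-1}$ and $h=e$ gives $F(f,g)=\hat F(g^{-1}f)$. Hence $\hat F(hf)=F(f,h^{-1})=\sigma(h)\hat F(f)$.

Conversely, if $F$ has the stated form, then $F(f,e)=\hat F(f)$ and $F(kf,kgh)=\hat F(h^{-1}g^{-1}f)=\sigma(h)^{-1}F(f,g)$. ∎

### 3.2 Steerability and universality

Parts (a) and (b) below contain Theorem 4.9 of NCWP. Part (c) is their Theorem 4.12 with an ordinary function as integrand, and part (d) places this integrand in the class of their Definition 4.11.

**Theorem 3.2.**

**(a)** *A map $\omega:\mathcal I_\rho\times G\times G'\to V_\sigma$ satisfies*

$$\omega(kf,kg,g')=\omega(f,g,g'),\qquad \omega(f,gh,g')=\sigma(h)^{-1}\omega(f,g,g')\tag{5}$$

*for all $k\in G$ and $h\in H$ if and only if $\omega(f,g,g')=\hat\omega(g^{-1}f,g')$ for some $\hat\omega$ satisfying (1). In that case $\hat\omega(f,g')=\omega(f,e,g')$.*

**(b)** *If such an $\omega$ is integrable in $g'$, then the operator*

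$$[\Phi f](g)=\int_{G'}\omega(f,g,g')\,\mathrm dg'=\int_{G'}\hat\omega(g^{-1}f,g')\,\mathrm dg'\tag{6}$$

*is equivariant, and every $\Phi f$ is a Mackey function for $\sigma$.*

**(c)** *Every equivariant $\lambda:\mathcal I_\rho\to\mathcal I_\sigma$ has the form (6) with $\hat\omega$ satisfying (1). For any window $U$, one may take*

$$\hat\omega(f,g')=\frac{\mathbf 1_U(g')}{|U|}\,[\lambda f](e).\tag{7}$$

**(d)** *If $G'=G$ and all features are continuous and compactly supported, then $U$ can be chosen so that (7) also satisfies (2).*

*Proof.* (a) For each fixed $g'$, condition (5) is $(*)$ for $F=\omega(\cdot,\cdot,g')$. Apply Lemma 3.1.

(b) Integrating $(*)$ over $g'$ gives $(*)$ for $F(f,g)=[\Phi f](g)$.

(c) The map $(f,g)\mapsto[\lambda f](g)$ satisfies $(*)$. For each $g'$, so does its scalar multiple

$$\omega(f,g,g')=\frac{\mathbf 1_U(g')}{|U|}\,[\lambda f](g).$$

This integrates to $[\lambda f](g)$, and (a) reduces it to (7).

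(d) If $\lambda=0$, any window works. Otherwise fix $f_0$ with $\lambda f_0\ne0$. If $f_0\neq0$, take

$$U=\{g'\in G: f_0(g')\neq0\}.$$

This set is non-empty and open with compact closure, and (4) gives $\mathbf 1_U(g'h')=\mathbf 1_U(g')$. If $f_0=0$, equivariance makes $\lambda f_0$ a non-zero constant function. Its support $G$ is then compact, and we take $U=G$. ∎

In particular, in the setting of NCWP with $G'=G$, a map $\mathcal I_\rho\to\mathcal I_\sigma$ is equivariant if and only if it has the form (6) for an ordinary function $\hat\omega$ that is integrable in $g'$ and satisfies (1) and (2).

*Remark 3.3.* Any regularity required of $\Phi f$ is a separate hypothesis, which NCWP impose by taking $\Phi$ to be a map into $\mathcal I_\sigma$. It cannot follow from the constraints. For real scalar features on $G=G'=\mathbb R$ with trivial subgroups, the integrand $\mathbf 1_{[0,1]}(g')\,|f(0)|$ gives $\Phi f=|f|$, which need not be smooth. The issue does not arise in (c) and (d), where $\Phi=\lambda$.

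## 4 Variants of the universality statement

### 4.1 Deriving the known formulations

**The delta formula.** The proofs of (a)–(c) use only linearity of the integral and $\int\mathbf 1_U=|U|$, so they hold for any measure on $G'$ that has a window. Take the unit point mass at $e$, written $\delta(g')\,\mathrm dg'$, and $U=\{e\}$. Then (6) and (7) become

$$[\lambda f](g)=\int_{G'}[\lambda(g^{-1}f)](e)\,\delta(g')\,\mathrm dg',$$

which is the representation (3).

**Operators that are not equivariant.** For an arbitrary $\lambda:\mathcal I_\rho\to\mathcal I_\sigma$, the integrand $\omega$ in the proof of (c) still satisfies the second condition in (5), and it still integrates to $[\lambda f](g)$. This is Theorem 4.5 of NCWP.

**The functional formulation.** The appendix of NCWP regards $\lambda f$ as a regular distribution. It asks for distributions $\varphi[f,g']$ such that

$$\int_{G'}\varphi[f,g'](\phi)\,\mathrm dg'=[\lambda f](\phi)$$

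for every test function $\phi$. The scalar multiples $\varphi[f,g']=|U|^{-1}\mathbf 1_U(g')\,\lambda f$ have this property.

### 4.2 Features without compact support

Only part (d) of Theorem 3.2 restricts the features, and some restriction is necessary there. For linear layers, Fluhr (2026, Section 4.1.2) gives an example in which kernel constraints under a non-compact stabiliser make the integral vanish or become ill-defined. The same obstruction applies to non-linear layers.

We use two further standard facts (Folland, 2016, Chapter 2). Continuous compactly supported functions are dense in $L^1(G')$, and right translation by $a\in G'$ multiplies left Haar measure by a constant $\Delta(a)>0$.

**Proposition 4.1.** *Suppose that $H'$ is also a subgroup of $G'$, as when $G'=G$. Let $\lambda:\mathcal I_\rho\to\mathcal I_\sigma$ be equivariant and non-zero. Then $\lambda$ has the form (6), with $\hat\omega$ integrable in $g'$ and satisfying (1) and (2), if and only if $H'$ has compact closure in $G'$.*

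*Proof.* Suppose that $H'$ has compact closure, and let $W\subseteq G'$ be a non-empty open set with compact closure. Then $U=WH'$ is a right $H'$-invariant window, and Theorem 3.2(c) applies.

Conversely, let $\hat\omega$ be such an integrand. Since $\lambda\neq0$, there is an $f$ for which the finite measure

$$\nu(E)=\int_E\|\hat\omega(f,g')\|\,\mathrm dg'$$

is non-zero. By (2), $\nu(Eh')=\Delta(h')\nu(E)$ for $h'\in H'$. Taking $E=G'$ shows that $\Delta(h')=1$.

By density, there is a compact set $K$ with $\nu(K)>\nu(G')/2$. For every $h'\in H'$, the sets $K$ and $Kh'$ each carry more than half of the mass, so they meet. Thus $H'$ lies in the compact set $K^{-1}K$. ∎

For example, take $G=G'=\mathbb R$ and $H=H'=\mathbb Z$ with trivial representations. The identity operator on continuous $1$-periodic functions has an integrable integrand satisfying (1), but none satisfying both (1) and (2).

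## 5 Conclusions and future work

The steerability and universality theorems of NCWP both follow from the linearity of $(*)$ and its solution in Lemma 3.1. The original substitution was already short, so the simplification lies in what is needed to justify it. An indicator function removes the distributional framework, and reading the window off an input feature gives constraint (2) without any analysis on the stabiliser.

Like the original, our construction lets each message depend on the whole input. It would be interesting to characterise the operators obtained when a message may depend only on $f(g)$, $f(g')$ and $g^{-1}g'$, as in many practical architectures.
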